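\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lam}{\boldsymbol{\lambda}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\ov}{\boldsymbol{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}

\title[How many equations must a homotopy deform?]{How many equations must a homotopy for multiparameter eigenvalue problems deform?}
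\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fiber product homotopy method solves a multiparameter eigenvalue problem (MEP) by starting from decoupled generalized eigenvalue problems and deforming only linear equations. We determine the worst-case cost of this economy. Fix the number of parameters $k\ge2$ and consider MEPs with $n\times n$ matrices, $n$ even, whose condition number is at most $\mu$, where $\mu$ exceeds a fixed power of $n$. Allow any decoupled start system, any deformation of the linear equations, and any bilinear deformation of $r<n$ of the $n$ equations in each block. We construct an MEP on which every such homotopy has condition number at least $\mu^{cn^2/(r+1)^2}$, and a randomized homotopy that achieves $\mu^{Cn^2/(r+1)^2}$ on any given MEP of the class with probability at least $0.9$. Thus polynomial conditioning can be guaranteed exactly when a constant fraction of the nonlinear equations is deformed. When only linear equations are deformed, our example also forces $\mu^{\Omega(n^2)}$ steps on any $\alpha$-certified path tracker with polynomial predictors of fixed degree.
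\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) is a system of $k\ge 2$ eigenvalue equations that share $k$ parameters \cite{Atkinson}. We will write it as
\begin{equation}\label{eq:mep}
H_i(\Lam)\xv_i=0,\qquad H_i(\Lam)\coloneqq\lambda_0A_{i0}+\lambda_1A_{i1}+\dots+\lambda_kA_{ik},\qquad i=1,\dots,k,
\end{equation}
where $A_{ij}\in\CC^{n\times n}$, $\lambda_0=1$, and $\xv_i\in\mathbb{P}^{n-1}$. A generic MEP has $n^k$ eigenpairs.

Two homotopy methods find all of them.
\begin{enumerate}[\upshape (i)]
\item The \emph{diagonal coefficient homotopy} of Dong, Yu, and Yu \cite{DYY} deforms all $n$ bilinear equations in each block of \eqref{eq:mep}. A recent method for rectangular problems \cite{PV} likewise deforms all coefficient matrices.
\item The \emph{fiber product homotopy} of Rodriguez, Du, You, and Lim \cite{RDYL} deforms none of them. Each block receives its own copy $\Lam_i$ of $\Lam$. At the start each copy is confined to a line, so that the system splits into $k$ generalized eigenvalue problems (GEPs). The $k(k-1)$ equations of these lines are then deformed into $\Lam_1=\dots=\Lam_k$.
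\end{enumerate}
The second method is shown in \cite{RDYL} to find all regular eigenpairs with probability one. Its good performance in experiments is attributed there to the small number of deformed equations, to their linearity, and to good conditioning. We ask how far this can be strengthened to a guarantee: if the MEP is well conditioned, can the lines and the deformation be chosen so that the homotopy is well conditioned too? If not, how many bilinear equations must be deformed as well?

We measure conditioning by the inverse relative distance to an ill-posed system. Let $K_r(n,\mu)$ be the worst case, over all MEPs with condition number at most $\mu$, of the best condition number attainable by a homotopy that starts from $k$ decoupled GEPs and deforms at most $r$ bilinear equations per block, keeping them bilinear. The homotopy may depend on the MEP in any way. Precise definitions are in Section~\ref{sec:homotopy}. Our main result is that
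\begin{equation}\label{eq:main}
\mu^{c\,n^2/(r+1)^2}\le K_r(n,\mu)\le\mu^{C\,n^2/(r+1)^2}
\end{equation}
for $n$ even, $0\le r<n$, and $\mu\ge n^{C}$, where $c,C>0$ depend only on $k$. In more detail:
\begin{itemize}
\item \emph{Conditioning.} The lower bound is Theorem~\ref{thm:lower}. It shows that a guarantee of the form $\mu^{O(1)}$ requires deforming $\Omega(n)$ nonlinear equations, as many as in method (i) up to a constant factor.
\item \emph{Number of steps.} For $r=0$ and large $n$, the same MEP forces $\mu^{\Omega(n^2)}$ $\alpha$-certified steps on each of $n^{k-1}$ paths, for the Euler predictor or any polynomial predictor of fixed degree (Theorem~\ref{thm:steps}).
\item \emph{Optimality.} A randomized variant of the fiber product homotopy attains the upper bound, for $n$ of either parity (Theorem~\ref{thm:upper}).
\end{itemize}
These are worst-case statements, and they do not conflict with the experiments in \cite{RDYL}.

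The example, given in Section~\ref{sec:example}, rests on a circle inscribed in a triangle. The curve $\det H_2=0$ lies near the circle, and all eigenvalues lie near the three points of tangency. Along each side of the triangle, away from the point of tangency, the curve $\det H_1=0$ has many sheets that almost coincide. The circle misses these sheets, so the MEP is well conditioned. No line can miss them, because the points of tangency are not collinear.

The closest earlier work is that of Graf and Townsend \cite{GT}, following Noferini and Townsend \cite{NT}. They show that the standard algebraic rootfinders, including the Delta method for MEPs, can raise the condition number to a power that grows with the number of variables. Their analysis does not cover homotopy methods. Here the power grows with the matrix size, already for two parameters. For a single matrix, Abrams, Landau, Pommersheim, and Srivastava \cite{ALPS} obtain eigenvalue gaps $h^{-\Omega(n^2)}$ with integer entries of height $h$, matching Mahler's discriminant bound. Our exponent has a similar origin, but we need ill-conditioning on \emph{every} line, inside a problem all of whose eigenpairs are well conditioned. That direct sums resist low-rank regularization was observed by Banks, Garza-Vargas, Kulkarni, and Srivastava \cite[Proposition~A.1]{BGKS}. Exact copies of a block would make our MEP ill posed, so we use blocks that agree only along the sheets. Lower bounds for Newton continuation go back to Dedieu and Smale \cite{DS}. Rigid continuation \cite{Lairez,BCL} also moves fixed hypersurfaces relative to one another, and its complexity bounds are averages over random inputs. We know of no earlier bound, in either direction, in terms of the number of deformed equations.

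\section{Homotopy methods}\label{sec:homotopy}

Throughout, $k\ge2$ is fixed and $n\ge2$. The constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $k$ and may change from line to line. Matrices carry the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Linear polynomial matrices, affine maps, and systems carry the Euclidean norm of their coefficients. We write
\[
\omega\coloneqq n^2/(r+1)^2 .
\]

A \emph{system} is a tuple $F=(H_1,\dots,H_k,M)$, where $M\colon\CC^{k(k+1)}\to\CC^{k^2}$ is an affine map with linear part $\nabla M$. It stands for the equations
\[
H_i(\Lam_i)\xv_i=0\quad(i=1,\dots,k),\qquad M(\Lambda)=0,\qquad\Lambda=(\Lam_1,\dots,\Lam_k).
\]
At a solution, with $\|\xv_i\|=1$, the \emph{Newton matrix} is the square matrix
\[
J\colon(\dot\Lambda,\dot\xv_1,\dots,\dot\xv_k)\mapsto\Bigl(\bigl(H_i(\dot\Lam_i)\xv_i+H_i(\Lam_i)\dot\xv_i,\ \xv_i^*\dot\xv_i\bigr)_{i=1}^k,\ \nabla M\dot\Lambda\Bigr).
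\]
The solution is \emph{regular} if $J$ is invertible. Let $\Sigma$ be the set of systems with fewer than $n^k$ regular solutions. In the manner of Demmel \cite{Demmel}, the \emph{condition number} of $F$ is
\[
\kappa(F)\coloneqq\|F\|/\dist(F,\Sigma).
\]
The MEP $H=(H_1,\dots,H_k)$ corresponds to the \emph{target system} $(H,G)$, where
\[
G(\Lambda)\coloneqq(\Lam_1-\Lam_2,\dots,\Lam_{k-1}-\Lam_k,\ \lambda_{10}-1).
\]
We normalize MEPs so that $\|H_i\|=1$, and put $\kappa(H)\coloneqq\kappa(H,G)$.

\begin{definition}\label{def:rank}
A \emph{rank-$r$ homotopy} for $H$ is a continuous path of systems $F_t=(H_{1,t},\dots,H_{k,t},M_t)$, $t\in[0,1]$, such that
\begin{enumerate}[\upshape (i)]
\item $F_1=(H,G)$;
\item the zero set of $M_0$ is a product $\ell_1\times\dots\times\ell_k$ of affine lines in $\CC^{k+1}$;
\item for each $i$ there is $\Pi_i\in\CC^{(n-r)\times n}$ of full rank with $\Pi_iH_{i,t}=\Pi_iH_i$ for all $t$.
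\end{enumerate}
We set $K_r(n,\mu)\coloneqq\sup_{\kappa(H)\le\mu}\,\inf\,\max_t\kappa(F_t)$, the infimum being over all rank-$r$ homotopies for $H$.
\end{definition}

The homotopy of \cite{RDYL} has rank $0$, once one appends the equations $\lambda_{i0}=1$ and multiplies the linear equations by a constant invertible matrix so that $M_1=G$.

\section{Conditioning of a system}\label{sec:cond}

We first relate $\kappa$ to the Newton matrices. Let $f_i=\det H_i$, let $\cZ_i=\{f_i=0\}\subseteq\CC^{k+1}$, and let $\cZ=\cZ_1\times\dots\times\cZ_k$. For $\Lam\in\cZ_i$, take unit right and left null vectors $\xv_i,\yv_i$ of $H_i(\Lam)$ and put
\[
g_i\coloneqq\yv_i^*H_i(\,\cdot\,)\xv_i,\qquad\nu_i(\Lam)\coloneqq\min\bigl\{\sigma_{n-1}(H_i(\Lam)),\ \|g_i\|\bigr\}.
\]
The linear form $g_i$ vanishes at $\Lam$. By Jacobi's formula, the derivative of $f_i$ in a direction $q$ satisfies
\begin{equation}\label{eq:jacobi}
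|\partial_qf_i(\Lam)|=\bigl|\tr\bigl(\adj H_i(\Lam)\,H_i(q)\bigr)\bigr|=\sigma_1\cdots\sigma_{n-1}\,|g_i(q)|.
\end{equation}
At a solution, let $\tau$ be the minimum of $\|\nabla Mv\|$ over unit vectors $v$ in $T=\ker g_1\times\dots\times\ker g_k$. If all $\nu_i>0$, then $T$ is the tangent space of $\cZ$. The condition number in \cite[Section~11]{RDYL} measures transversality to the eigenvalue variety, as $\tau$ does. Our lower bounds come from $\nu_1$.

For $u\ge2$, call a solution \emph{$u$-regular} if $\|F\|,\|\Lambda\|,\|J^{-1}\|\le u$. In the next lemma the $H_i$ may have different sizes.

\begin{lemma}\label{lem:local}
\begin{enumerate}[\upshape (a)]
\item If $\|F\|,\|\Lambda\|\le u$ and $\theta=\min\{1,\tau,\nu_1(\Lam_1),\dots,\nu_k(\Lam_k)\}$, then $(\theta/u)^{O(1)}\le\sigma_{\min}(J)\le\theta$.
\item Under a perturbation of $F$ of size $\delta\le u^{-C}$, a $u$-regular solution continues to a $2u$-regular solution within distance $u^{O(1)}\delta$. Distinct solutions remain distinct.
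\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rows $\xv_i^*$ of $J$ have norm $1$, and $\yv_i^*$ times the $i$th block row has norm $\|g_i\|$. Taking $\dot\xv_i$ to be a singular vector gives $\sigma_{\min}(J)\le\sigma_{n-1}(H_i(\Lam_i))$. If all $\nu_i>0$, any $\dot\Lambda\in T$ extends to a vector with image $(0,\nabla M\dot\Lambda)$, so $\sigma_{\min}(J)\le\tau$. Conversely, a linear system with matrix $J$ is solved in three stages. Multiplying by the $\yv_i^*$ gives the component of $\dot\Lambda$ in $T^\perp$, the last block gives its component in $T$, and the remaining equations give the $\dot\xv_i$. Each stage loses a factor $(u/\theta)^{O(1)}$.

(b) The equations are quadratic with second derivative $O(u)$, so Kantorovich's theorem applies along the segment of perturbed systems. Branches of regular solutions cannot merge.
\end{proof}

\begin{lemma}\label{lem:global}
\begin{enumerate}[\upshape (a)]
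\item A system lies in $\Sigma$ if and only if it has a nonregular solution or $\nabla M$ annihilates a nonzero point of $\cZ$. The set $\Sigma$ is the zero set of a polynomial $\Phi$ of degree $n^{O(1)}$.
\item If $F$ has $n^k$ solutions that are $u$-regular, then $\dist(F,\Sigma)\ge u^{-O(1)}$.
\item If $\|F\|\le u$ and $\dist(F,\Sigma)\ge1/u$, then all solutions are $u^{O(1)}$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:jacobi} and Lemma~\ref{lem:local}(a), regular solutions correspond to zeros of $(f_1(\Lam_1),\dots,f_k(\Lam_k),M)$ at which the Jacobian determinant $\mathcal J$ is nonzero. Homogenize $M$ with a variable $h$ and let $\Phi=\Res(f_1,\dots,f_k,M,h\mathcal J)$. It vanishes exactly in the two stated cases. If $\Phi\neq0$, B\'ezout's theorem gives $n^k$ regular solutions. If there are $n^k$ regular solutions, there is no other projective zero, since the zero set has at most $n^k$ irreducible components \cite[Example~12.3.1]{Fulton}.

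(b) This follows from Lemma~\ref{lem:local}(b).

(c) Given a solution, each of the following perturbations lands in $\Sigma$ and so has size at least $1/u$.
\begin{itemize}
\item Change $\nabla M$ by at most $u/\|\Lambda\|$ so that it annihilates $\Lambda$.
\item Change $M(0)$ by at most $u\|\Lam_i\|$ so that replacing $\Lam_i$ by $0$ gives a solution.
\item Change $H_i$ by $\sigma_{n-1}(H_i(\Lam_i))/\|\Lam_i\|$ so that $H_i(\Lam_i)$ has corank at least two.
\item Subtract $g_i(\,\cdot\,)\yv_i\xv_i^*$ from $H_i$.
\item Subtract $\nabla Mvv^*(\,\cdot-\Lambda)$ from $M$, where $v\in T$ attains $\tau$.
\end{itemize}
Hence $\|\Lambda\|$, $1/\nu_i$, and $1/\tau$ are at most $u^{O(1)}$, and Lemma~\ref{lem:local}(a) applies.
\end{proof}

In particular, $\kappa(H)<\infty$ implies that each $f_i$ is square-free, because a repeated factor would share a projective zero with the other $f_j$.

\section{A well-conditioned MEP with no good line}\label{sec:example}

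Let $n\ge12(r+2)$ be even, and set
\[
s=r+2,\qquad m=\lfloor n/(6s)\rfloor\ge2,\qquad 0<\eps\le n^{-C}.
\]
Note that $m^2\ge\omega/576$.

\subsection{The building block}
Index the coordinates of $\CC^m$ by $0,\dots,m-1$, and let $P_m$ be the cyclic shift $\ev_j\mapsto\ev_{j+1}$. For $|\zeta|=1$, factor $Z^{m-1}+\zeta Y^{m-1}=\prod_{j=1}^{m-1}(Z+d_jY)$, so that $|d_j|=1$, and define
\[
A_\zeta(X,Y,Z)\coloneqq\diag(Y,\ Z+d_1Y,\ \dots,\ Z+d_{m-1}Y)-XP_m .
\]
Then $\det A_\zeta=YZ^{m-1}+\zeta Y^m-X^m$. For different $\zeta$, these curves are well separated on the line $Z=0$ but have contact of order $m^2$ at $[0:0:1]$.

For $|w|\le1/4$, Rouch\'e's theorem gives a unique $\eta=\eta(w)$ with $|\eta|<1/4$ and $\eta+\eta^m=w^m$. It is analytic in $w$ and satisfies $|\eta|\le\frac43|w|^m$.

\begin{lemma}\label{lem:block}
For $|w|\le1/4$ there are vectors $\vv_\zeta,\vv'_\zeta$, analytic in $w$, with zeroth coordinate $1$ and norm at most $2$, and a scalar $\phi_\zeta$, such that
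\[
A_\zeta(w,\eta,1)\vv_\zeta=A_\zeta(w,\eta,1)^\tp\vv_\zeta'=\phi_\zeta\ev_0,\qquad\phi_1=0,\qquad|\phi_\zeta|\le(2|w|)^{m^2}.
\]
The $j$th coordinate of $\vv_\zeta$ is $w^j$ plus terms of order at least $m$ in $w$.
\end{lemma}

\begin{proof}
For $1\le j<m$ define the coordinates by $v_j=wv_{j-1}/(1+d_j\eta)$ and $v_j'=wv'_{j+1}/(1+d_j\eta)$, with $v_0=v'_0=v'_m=1$. Each multiplier has modulus at most $1/3$. Both identities then hold with
\[
\phi_\zeta=\eta-\frac{w^m}{1+\zeta\eta^{m-1}}=\frac{(\zeta-1)\eta^m}{1+\zeta\eta^{m-1}},
\]
and $|\phi_\zeta|\le3(4/3)^m|w|^{m^2}\le(2|w|)^{m^2}$.
\end{proof}

Form the direct sum of the $s$ matrices
\begin{equation}\label{eq:pair}
\begin{bmatrix}A_\zeta&Z\ev_0\ev_0^\tp\\0&A_{-\zeta}\end{bmatrix},\qquad\zeta=e^{\pi\mathrm{i}l/s},\quad l=0,\dots,s-1.
\end{equation}
It has size $2sm\le n/3$, and on $Z=0$ its determinant vanishes where $Y/X$ is a $2sm$-th root of unity. We may pad it to any size up to $n$ with $1\times1$ blocks $Y-\theta X$, using distinct new $2smn$-th roots of unity $\theta$. The result has the form
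\[
A(X,Y,Z)=YD-XP+ZE,
\]
where $D,P$ are unitary, $\|E\|\le2$, and the eigenvalues $\theta_j$ of $D^{-1}P$ are at least $n^{-2}$ apart. Let $A^{(0)},A^{(1)},A^{(2)}$ be three such matrices whose sizes add up to $n$.

\subsection{The MEP}
For $a=0,1,2$, let $\vartheta_a=2\pi a/3$, let $\boldsymbol p_a=(1,\cos\vartheta_a,\sin\vartheta_a)$, and let
\[
X_a=\lambda_0+\lambda_1\cos\vartheta_a+\lambda_2\sin\vartheta_a,\qquad Y_a=2\lambda_0-X_a,\qquad Z_a=\lambda_2\cos\vartheta_a-\lambda_1\sin\vartheta_a .
\]
The unit circle is $X_aY_a=Z_a^2$, and $Y_a=0$ is its tangent at $\boldsymbol p_a$. With $\delta=\eps^{C_0}$ for a large constant $C_0$, define
\begin{equation}\label{eq:example}
\begin{gathered}
H_1=\bigoplus_{a=0}^2A^{(a)}(\eps^2X_a,\ \eps^{-2}Y_a,\ \eps Z_a),\qquad
H_2=\bigoplus_{j=1}^{n/2}(Q+j\delta\lambda_0I_2),\\
Q=\begin{bmatrix}\lambda_0+\lambda_1&\lambda_2\\\lambda_2&\lambda_0-\lambda_1\end{bmatrix},\qquad
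H_i=\diag(\lambda_i-j\lambda_0)_{j=1}^n\quad(3\le i\le k).
\end{gathered}
\end{equation}
We compute with these unnormalized matrices. Normalizing them changes $\kappa(H)$ by a factor $\eps^{-O(1)}$ and does not affect the arguments of Sections~\ref{sec:start} and~\ref{sec:steps}. At $\ov=(1,0,\dots,0)$ we have
\begin{equation}\label{eq:center}
\sigma_{\min}(H_1(\ov))\ge\eps^{-2}-\eps^2\ge2.
\end{equation}

\begin{proposition}\label{prop:well}
The MEP \eqref{eq:example} has $\kappa(H)\le\eps^{-C_1}$ for a constant $C_1$. For each eigenvalue, $(1,\lambda_1,\lambda_2)$ lies within $O(\eps^2)$ of some $\boldsymbol p_a$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:global}(b) it suffices to find $n^k$ solutions that are $\eps^{-O(1)}$-regular and located as claimed. The equations with $i\ge3$ are diagonal and decouple from the first two, so assume $k=2$.

We may use any linear normalization of $\Lam$ in place of $\lambda_0=1$. The planes $\ker g_1$ and $\ker g_2$ both contain $\Lam$. So when the coefficients and $\Lam$ have norm $u^{O(1)}$, Lemma~\ref{lem:local}(a) says that a solution is $u^{O(1)}$-regular exactly when $\|g_1\wedge g_2\|$ and the second smallest singular values of the two matrices are at least $u^{-O(1)}$. This property survives rescaling $\Lam$, changing the parameters linearly, and multiplying a matrix on either side, as long as the transformations and their inverses have norm $u^{O(1)}$. It also survives adjoining a direct summand whose coefficients, and whose inverse at $\Lam$, have norm $u^{O(1)}$.

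Fix $a$, drop it from the notation, and let $n'$ be the size of $A$. Begin with the two matrices $YD-XP$ and $\left[\begin{smallmatrix}X&Z\\Z&Y\end{smallmatrix}\right]$. They are unitarily equivalent to $\diag(Y-\theta_jX)$ and $Q$. The $2n'$ solutions are $(X,Y,Z)=(1,\theta_j,\pm\sqrt{\theta_j})$. Up to unimodular factors, $g_1=Y-\theta_jX$ and $g_2=\frac12(\theta_jX+Y)\mp\sqrt{\theta_j}Z$, so these solutions are $n^{O(1)}$-regular. By Lemma~\ref{lem:local}(b) they remain so, and barely move, when $\eps ZE$ is added to the first matrix.

Now substitute $(\eps^2X,\eps^{-2}Y)$ for $(X,Y)$. The first matrix becomes a summand of $H_1$, and the second is multiplied on both sides by $\diag(\eps,\eps^{-1})$. Hence this summand and $Q$ have $2n'$ solutions that are $\eps^{-O(1)}$-regular. They satisfy $Y/X=O(\eps^4)$ and $Z/X=O(\eps^2)$, so in the chart $\lambda_0=1$ they lie within $O(\eps^2)$ of $\boldsymbol p_a$. There $Y_b=3/2+O(\eps^2)$ for $b\ne a$, so the other two summands have inverses of norm $O(\eps^2)$. Thus $(H_1,Q)$ has $2n$ solutions that are $\eps^{-O(1)}$-regular.

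For large $C_0$, Lemma~\ref{lem:local}(b) gives the same for each pair $(H_1,Q+j\delta\lambda_0I_2)$. At its solutions, every other summand of $H_2$ has norm $O(1)$ and determinant of modulus at least $\delta$. This yields $2n\cdot n/2=n^2$ solutions as required.
\end{proof}

\subsection{The sheets}
For $0<\varrho\le1/4$, define the \emph{sheet}
\[
S_a(\varrho)\coloneqq\bigl\{\Lam\in\CC^{k+1}: Z_a\neq0,\ \ w\coloneqq\eps X_a/Z_a\text{ has }|w|\le\varrho,\ \ Y_a/Z_a=\eps^3\eta(w)\bigr\}.
\]
On it, the $a$th summand of $H_1$ equals $\eps Z_a\,A^{(a)}(w,\eta(w),1)$. Since $\phi_1=0$, the sheet lies in $\cZ_1$.

\begin{lemma}\label{lem:line}
There is an absolute constant $\rho\ge1$ such that every two-dimensional subspace $V\subseteq\CC^{k+1}$ contains a point of some $S_a(\rho\eps)$, or a nonzero point at which $H_1$ is the zero matrix.
\end{lemma}

\begin{proof}
The second alternative holds unless $V$ projects onto a plane in the coordinates $\lambda_0,\lambda_1,\lambda_2$. Let that plane be the kernel of a unit linear form $\ell$. The $\boldsymbol p_a$ form a basis of $\CC^3$, so $|\ell(\boldsymbol p_a)|\ge c$ for some $a$. Then $\ell=b_1X_a+b_2Y_a+b_3Z_a$ with $|b_1|\ge c/2$ and $b_2,b_3=O(1)$. For a large constant $\rho$, Rouch\'e's theorem gives a root of $b_1\xi+b_2\eps^3\eta(\eps\xi)+b_3$ with $|\xi|<\rho$. The point of $V$ with $(X_a,Y_a,Z_a)=(\xi,\eps^3\eta(\eps\xi),1)$ lies in $S_a(\rho\eps)$.
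\end{proof}

Since $\eps$ is small, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:phi}
|\phi_\zeta|\le\eps^{3m^2/4}\qquad\text{on }S_a(2\rho\eps).
\end{equation}

\section{Lower bound I: Conditioning}\label{sec:start}

\begin{theorem}\label{thm:lower}
Let $n$ be even, $0\le r<n$, and $\mu\ge n^C$. There is an MEP with $\kappa(H)\le\mu$ for which every rank-$r$ homotopy has $\max_t\kappa(F_t)\ge\mu^{c\omega}$. If $n\ge12(r+2)$, then already $\kappa(F_0)\ge\mu^{c\omega}$.
\end{theorem}

\begin{proof}
Let $n\ge12(r+2)$ and take \eqref{eq:example} with $\eps=\mu^{-1/C_1}$. Let $V$ be a two-dimensional subspace containing the start line $\ell_1$, and let $\Lam\in V$ be a unit vector given by Lemma~\ref{lem:line}. Either $H_1(\Lam)=0$, or we apply each of the $s$ summands \eqref{eq:pair} to $(\vv_\zeta,0)$ and use \eqref{eq:phi}. In both cases $H_1(\Lam)$ has $r+2$ singular values at most $\eps^{3m^2/4}$.

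The difference $H_{1,0}(\Lam)-H_1(\Lam)$ has rank at most $r$, so $H_{1,0}(\Lam)$ still has two such singular values. A perturbation of $H_{1,0}$ of size at most $2\eps^{3m^2/4}$ therefore makes its corank at $\Lam$ at least two. The perturbed determinant, as a binary form on $V$, has a multiple root or vanishes identically. It has fewer than $n$ simple roots on $\ell_1$, so the perturbed start system lies in $\Sigma$. By \eqref{eq:center} and $r<n$, we have $\|F_0\|\ge\|H_{1,0}\|\ge2$. Hence $\kappa(F_0)\ge\eps^{-3m^2/4}\ge\mu^{c\omega}$.

If $n<12(r+2)$, then $\omega<576$, and any MEP with $\kappa(H)=\mu$ gives the bound at $t=1$. Such an MEP exists by continuity: normalized MEPs form a connected set that contains ill-posed problems as well as a diagonal problem with $\kappa=n^{O(1)}$.
\end{proof}

\section{Lower bound II: Number of continuation steps}\label{sec:steps}

One might hope to solve the start GEPs in high precision and then leave the ill-conditioned region quickly. We show that this fails when $r=0$.

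We use $\alpha$-theory, which is also the certificate used for end points in \cite{RDYL}. Append to $F_t$ affine charts $\boldsymbol d_i^\tp\xv_i=1$, obtaining a square quadratic system. At a point $\pi$, put
\[
\beta=\|DF_t(\pi)^{-1}F_t(\pi)\|,\qquad\gamma(\pi)=\tfrac12\|DF_t(\pi)^{-1}D^2F_t\|.
\]
If $\beta\gamma(\pi)<\alpha_0=(13-3\sqrt{17})/4$, then Newton's method converges from $\pi$ to a zero $\zv$ with $\|\pi-\zv\|\le2\beta$ \cite[Chapter~8]{BCSS}. We then say that $\pi$ is \emph{certified} for $\zv$. In this case $\|DF_t(\pi)^{-1}DF_t(\zv)-I\|\le4\alpha_0$, so $\gamma(\zv)\le\gamma(\pi)/(1-4\alpha_0)$ and
\begin{equation}\label{eq:alpha}
\|\pi-\zv\|\,\gamma(\zv)\le2\alpha_0/(1-4\alpha_0)<1.
\end{equation}

\begin{definition}
A \emph{certified step of degree $p$} along a solution path $\zv(t)$ consists of an interval $I\subseteq[0,1]$, a choice of charts, and a polynomial curve $\pi(t)$ of degree at most $p$ that is certified for $\zv(t)$ at every $t\in I$. To \emph{track} the path is to cover $[0,1]$ by such intervals.
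\end{definition}

The Euler predictor has $p=1$. The definition places no limit on the precision, on the number of Newton corrections between steps, or on the work spent finding $\pi$.

\begin{theorem}\label{thm:steps}
Let $p\ge0$, let $n\ge12(p+3)$ be even, and let $\mu\ge n^{C_p}$, where $C_p$ depends only on $k$ and $p$. There is an MEP with $\kappa(H)\le\mu$ such that every rank-$0$ homotopy avoiding $\Sigma$ has at least $n^{k-1}$ paths that each require at least $\mu^{cn^2/(p+1)}$ certified steps of degree $p$.
\end{theorem}

\begin{proof}
Take \eqref{eq:example} with $r=0$ and $\eps=\mu^{-1/C_1}$, so that $m\ge p+3$. Since $F_0\notin\Sigma$, the form $f_1$ has $n$ simple roots on $\ell_1$, and up to scaling it has no other zero in the span of $\ell_1$. By Lemma~\ref{lem:line}, one of these roots lies in some $S_a(\rho\eps)$. It is the first component of $n^{k-1}$ start points. Consider the path from any one of them.

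\emph{The path must travel along the sheet.} Every $\Lam_1(t)$ is a point where $\nabla f_1\ne0$. In particular $X_a,Y_a,Z_a$ do not all vanish there. Near such a point of $S_a(2\rho\eps)$, the hypersurface $\cZ_1$ coincides with $S_a(1/4)$. So $\Lam_1(t)$ can leave $S_a(2\rho\eps)$ only through $|w|=2\rho\eps$. It must leave, since $|X_a|\le2\rho|Z_a|$ and $|Y_a|\le\eps|Z_a|$ on this set, which excludes the eigenvalues by Proposition~\ref{prop:well}. Thus on some interval $[0,t_*]$ the path stays in $S_a(2\rho\eps)$ while $w$ moves a distance at least $\rho\eps$.

\emph{The predictor must be very accurate.} Let $t\le t_*$. The kernel of $H_1(\Lam_1)$ is one-dimensional. In the summand \eqref{eq:pair} with $\zeta=1$, right and left null vectors are
\[
\xv_1=b\,(\vv_1,0),\qquad\yv=(\phi_{-1}\vv_1',\,-\vv'_{-1}),\qquad\yv^\tp H_1(\Lam_1)=0,
\]
where $b=b(t)\neq0$ is fixed by the chart. The summand is block triangular, so for all $\dot\Lam$,
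\[
|\yv^\tp H_1(\dot\Lam)\xv_1|\le C\eps^{-2}|b\,\phi_{-1}|\,\|\dot\Lam\|.
\]
By \eqref{eq:center} there is a unit vector $\xv'$ with $|\yv^\tp H_1(\ov)\xv'|\ge1$. Let $v$ have $\Lam_1$-component $\ov$, $\xv_1$-component $\xv'$, and all other components zero. The vector $\frac12DF_t(\zv)^{-1}D^2F_t(v,v)$ has norm at most $2\gamma(\zv)$, and its components satisfy
\[
H_1(\dot\Lam_1)\xv_1+H_1(\Lam_1)\dot\xv_1=H_1(\ov)\xv'.
\]
Multiplying by $\yv^\tp$ and using \eqref{eq:phi} and $m\ge3$, we get
\begin{equation}\label{eq:gamma}
1/\gamma(\zv)\le C|b|\eps^{3m^2/4-2}\le|b|\eps^{m^2/2}.
\end{equation}

\emph{An accurate step is short.} Consider one step, and let $h$ be the diameter of $w(I\cap[0,t_*])$. We may assume $h>0$. Any $p+2$ coordinates of $\pi(t)$ are linearly dependent polynomials. Take those corresponding to the coordinates $v_0,\dots,v_{p+1}$ of $\vv_1$, and let $(a_0,\dots,a_{p+1})$ be a unit vector giving a dependence. By \eqref{eq:alpha} and \eqref{eq:gamma}, the function $\chi(w)=\sum_ja_jv_j(w)$ satisfies $|\chi|\le\eps^{m^2/2}$ on $w(I\cap[0,t_*])$.

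This set is connected, so it contains points $w_0,\dots,w_{p+1}$ at mutual distances at least $h/(p+1)$. By Lemma~\ref{lem:block}, $\chi$ is analytic and bounded by $2$ on $|w|\le1/4$, and its first Taylor coefficients are $a_0,\dots,a_{p+1}$. Cauchy's formula for divided differences gives $\chi[w_0,\dots,w_j]=a_j+O_p(\eps)$, while Lagrange's formula bounds the same number by $O_p(\eps^{m^2/2}h^{-j})$. Choosing $j$ with $|a_j|$ maximal yields $h^{p+1}=O_p(\eps^{m^2/2})$.

The number of steps is therefore $\Omega_p(\eps^{1-m^2/(2p+2)})$. Since $m^2/(2p+2)\ge4$, this exceeds $\eps^{-m^2/(4p+4)}$ when $C_p$ is large.
\end{proof}

\section{A homotopy with the optimal exponent}\label{sec:upper}

Let $\kappa(H)\le\mu$ with $\mu\ge n^C$. \emph{Gaussian} will mean having independent standard complex normal coefficients. Choose independently Gaussian matrices $U_i\in\CC^{n\times r}$, Gaussian $r\times n$ matrices $W_i(\Lam)$ of linear forms, and Gaussian affine maps $L_i\colon\CC^{k+1}\to\CC^k$ and $R\colon\CC^{k(k+1)}\to\CC^{k^2}$. Put $L=(L_1(\Lam_1),\dots,L_k(\Lam_k))$ and
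\[
\widetilde H_i=H_i+\mu^{-4}U_iW_i\quad\text{if }r\ge2,\qquad\widetilde H_i=H_i\quad\text{if }r\le1.
\]
Our homotopy first follows
\begin{equation}\label{eq:ours}
\bigl(\widetilde H,\ (1-t)^2L+t(1-t)R+t^2G\bigr),\qquad t\in[0,1],
\end{equation}
and then the segment from $(\widetilde H,G)$ to $(H,G)$. It has rank $r$, as one sees by choosing $\Pi_i$ with $\Pi_iU_i=0$.

\begin{theorem}\label{thm:upper}
Let $0\le r<n$, $\mu\ge n^C$, and $\kappa(H)\le\mu$. With probability at least $0.9$, every system along this homotopy has condition number at most $\mu^{O(\omega)}$.
\end{theorem}

We will show in turn that $H_i$ is not too degenerate on some line, that $\widetilde H_i$ is well behaved on most lines, and that the homotopy is well conditioned at each fixed time. We then pass to all times at once.

\subsection{Distance to a hypersurface}
Estimates like (b) below go back to \cite{Demmel}. We give a short proof by random directional derivatives, a device also used in \cite{Kane}.

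\begin{lemma}\label{lem:poly}
Let $\Psi\not\equiv0$ be a polynomial of degree at most $d$ on $\CC^N$, and let $\Delta(a)$ be the distance from $a$ to its zero set.
\begin{enumerate}[\upshape (a)]
\item If $\Psi(a)\ne0$, then $|\Psi(b)|\le(1+\|b-a\|/\Delta(a))^d\,|\Psi(a)|$ for all $b$.
\item For Gaussian $a$, $\mathbb E[1/\Delta(a)]=O(d\sqrt N)$.
\item Let $a(z)$ be a polynomial curve of degree at most two with $\Psi(a(z))\ne0$ on the disc $|z-z_0|<h$. Then $\Delta(a(z))\le11d\,\Delta(a(z_0))$ on a subset of this disc of area at least $ch^2/d^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi(a+\xi v)/\Psi(a)=\prod_l(1-\xi/\xi_l)=1+\sum_{j\ge1}\Psi_j(a,v)\xi^j$. For unit $v$ we have $|\xi_l|\ge\Delta(a)$, which proves (a) and gives $|\Psi_j(a,v)|\le(d/\Delta(a))^j$. If the unit vector $v_0$ points to a nearest zero, then for some $j$,
\begin{equation}\label{eq:coef}
|\Psi_j(a,v_0)|\ge(2\Delta(a))^{-j}.
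\end{equation}

(b) Let $v$ be Gaussian. As a polynomial in the coordinate of $v$ along $v_0$, $\Psi_j(a,v)$ has degree $j$ and leading coefficient $\Psi_j(a,v_0)$. Factoring it gives $\mathbb E_v\log|\Psi_j(a,v)|\ge\log|\Psi_j(a,v_0)|-Cj$. By Jensen's inequality,
\[
c/\Delta(a)\le\mathbb E_v|\Psi_j(a,v)|^{1/j}\le\mathbb E_v\sum\nolimits_l1/|\xi_l|.
\]
Now fix $v$ and the component of $a$ orthogonal to $v$. Each $\|v\|\xi_l$ is a constant minus a standard complex normal variable, so $\mathbb E[1/|\xi_l|]=O(\|v\|)$. This proves (b).

(c) Choose $j,v_0$ as in \eqref{eq:coef} at $a(z_0)$. Then $\Psi_j(a(z),v_0)=\chi(z)/\Psi(a(z))$, where $\chi$ is a polynomial of degree at most $2d$. On the disc $|z-z_0|\le h/(2d)$, part (a) gives $|\Psi(a(z))|\le e|\Psi(a(z_0))|$. By Bernstein's inequality, $|\chi|$ is at least half of its maximum over this disc at all points of the disc within $h/(8d^2)$ of a maximizer. At these points $(d/\Delta(a(z)))^j\ge(2\Delta(a(z_0)))^{-j}/(2e)$.
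\end{proof}

\subsection{Restriction to a line}
Fix $i$. For $q,a,b\in\CC^{k+1}$, let $\psi_q(a,b)$ be the resultant of the binary forms $f_i(\beta_0a+\beta_1b)$ and $(\partial_qf_i)(\beta_0a+\beta_1b)$. It has degree $2n(n-1)$ in $(a,b)$. A change of basis of the span of $a,b$ multiplies it by the determinant to the power $n(n-1)$.

\begin{lemma}\label{lem:res}
There are a unit vector $q$ and orthonormal $a,b$ with $|\psi_q(a,b)|\ge\mu^{-O(n^2)}$.
\end{lemma}

\begin{proof}
We use Poisson's formula \cite[Chapter~3]{CLO}: if forms $h_1,\dots,h_k$ have finitely many common zeros in $\mathbb P^k$, then these zeros, counted with multiplicity, have representatives $\xi_1,\dots,\xi_D$ such that $|\Res(h_1,\dots,h_k,h)|=\prod_l|h(\xi_l)|$ for all nonconstant forms $h$. Also, averaging logarithms over the sphere shows that for any vectors $\xi_1,\dots,\xi_D$ there is a unit linear form $\ell$ with
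\begin{equation}\label{eq:avg}
\prod\nolimits_l|\ell(\xi_l)|\ge c^D\prod\nolimits_l\|\xi_l\|.
\end{equation}
Let $\mathcal R$ denote $|\Res|$ raised to the reciprocal of the product of all $k+1$ degrees. The two facts show that if $|h|\le1$ on the unit sphere, then $h$ can be replaced by a unit linear form at the cost of a constant factor in $\mathcal R$.

The polynomial $\Res(f_1,\dots,f_k,\lambda_0)$ has degree $kn^k$ in $H$. It equals $\pm1$ when $H_j=\lambda_jI$ for all $j$, and it has no zero within $1/\mu$ of our $H$. By Lemma~\ref{lem:poly}(a), its modulus at $H$ is at least $\mu^{-O(n^k)}$. At each eigenvalue, Section~\ref{sec:cond} gives $\|\nabla f_i\|\ge\nu_i^n\ge\mu^{-O(n)}$. Choosing $q$ by \eqref{eq:avg} applied to these gradients, we get
\[
|\Res(f_1,\dots,f_k,\partial_qf_i)|=|\Res(f_1,\dots,f_k,\lambda_0)|^{n-1}\prod_{\text{eigenvalues }\Lam}|\partial_qf_i(\Lam)|\ge\mu^{-O(n^{k+1})}.
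\]
So $\mathcal R\ge\mu^{-O(1)}$. Since $\|H_j\|=1$, we may replace the $f_j$ with $j\ne i$ by unit linear forms, one at a time. The final resultant has modulus at least $\mu^{-O(n^2)}$. It has modulus at most $|\psi_q(a,b)|$, where $a,b$ is an orthonormal basis of the common kernel of these linear forms.
\end{proof}

Let $\widetilde\cZ_i$, $\widetilde\cZ$, $\widetilde\nu_i$ be the objects of Section~\ref{sec:cond} for $\widetilde H$. The next lemma is the source of the factor $(r+1)^{-2}$.

\begin{lemma}\label{lem:lines}
Let $u\ge\mu$, and let $V$ be an independent, uniformly random two-dimensional subspace of $\CC^{k+1}$. With probability $1-O(1/u)$, every unit vector $\Lam\in V\cap\widetilde\cZ_i$ has $\widetilde\nu_i(\Lam)\ge u^{-O(\omega)}$.
\end{lemma}

\begin{proof}
We drop the index $i$ and discard events of probability $O(1/u)$. Thus $\|U\|,\|W\|\le u$. Generate $V$ by a Gaussian pair. By Lemmas~\ref{lem:res} and \ref{lem:poly}(a),(b), we have $|\psi_q|\ge u^{-O(n^2)}$ at this pair, and hence at every orthonormal basis of $V$. The binary case of Poisson's formula and \eqref{eq:avg} give
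\[
|\psi_q|\le C^{n^2}\prod\nolimits_l|\partial_qf(\xi_l)|,
\]
where the $\xi_l$ are unit representatives of the roots of $f$ on $V$. By \eqref{eq:jacobi}, $|\partial_qf(\xi_l)|\le\nu(\xi_l)\le1$. This settles $r\le1$. Let $r\ge2$.

\emph{Step 1: for all unit $\Lam\in V$, $\sigma_{n-r+1}(H(\Lam))\ge\eta_0$, where $\eta_0=u^{-O(\omega)}$.}
Complete $\Lam$ to an orthonormal basis $\Lam,\Lam'$ of $V$. Write $H(\Lam)=P_0+\sigma E$, where $\sigma=\sigma_{n-r+1}(H(\Lam))$, $P_0$ has rank at most $n-r$, and $\|P_0\|,\|E\|\le1$. Put $P_1=H(\Lam')$ and $P=\beta_0(P_0+zE)+\beta_1P_1$. Let $\chi(z)$ be the resultant of the binary forms $\det P$ and $\tr(\adj P\cdot H(q))$. Then $\chi(\sigma)=\psi_q(\Lam,\Lam')$, and $|\chi|\le C^{n^2}$ on the unit disc by the same product estimate.

We claim that $\chi$ vanishes to order at least $r(r-1)$ at $0$. By continuity we may assume that $P_1$ is invertible and $P_1^{-1}P_0$ is diagonalizable. Set $\beta_0=1$. As $z\to0$, all roots $\beta_1$ stay bounded and $r$ of them are $O(z)$. At each of those, $P=P_0+O(z)$, so $\adj P=O(z^{r-1})$. The claim follows from the product formula. The Schwarz lemma now gives $u^{-O(n^2)}\le C^{n^2}\sigma^{r(r-1)}$, as required.

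\emph{Step 2: for all unit $\Lam\in V$, $\sigma_n[\widetilde H(\Lam),U]\ge\eta_1$, where $\eta_1=\eta_0^2u^{-O(1)}$.}
Fix $\Lam$, and let the columns of $Y$ be the last $r-1$ left singular vectors of $H(\Lam)$. Then $Y^*U$ is an $(r-1)\times r$ Gaussian matrix. The distance of each row from the span of the others is the norm of a Gaussian vector in $\CC^2$. If $\sigma_{r-1}(Y^*U)\le\theta$, then one of these distances is at most $\sqrt r\,\theta$. This has probability at most $r^3\theta^4$. Otherwise, for small $\theta$, a unit vector $\yv$ either has a component of norm at least $\theta/(4u)$ orthogonal to the columns of $Y$, or satisfies $\|\yv^*U\|\ge\theta/2$. Hence $\sigma_n[H(\Lam),U]\ge\eta_0\theta/(4u)$.

Take $\theta=\eta_0u^{-3}$ and a net of mesh $\eta_0\theta/(8u)$ in the projective line of $V$. It has $O(u^2\eta_0^{-2}\theta^{-2})$ points, so the total failure probability is $O(r^3u^{-4})$. We obtain $\sigma_n[H(\Lam),U]\ge\eta_0\theta/(8u)$ for all unit $\Lam\in V$. A block column operation replaces $H$ by $\widetilde H$ at the cost of a factor $2u$.

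\emph{Step 3.} Fix $V$ and $U$. The discriminant of $\det\widetilde H$ on $V$ is a polynomial of degree at most $2n^2$ in $W$. It is almost surely nonzero at $W=0$, because $f$ is square-free. By Lemma~\ref{lem:poly}(b), $W$ lies at distance at least $u^{-O(1)}$ from its zero set.

Let $\Lam\in V\cap\widetilde\cZ_i$ be a unit vector with $\widetilde\nu=\widetilde\nu(\Lam)\le\eta_1/2$, and let $\xv$ be a unit null vector of $\widetilde H(\Lam)$. There is a unit vector $\yv$ with
\[
\|\yv^*\widetilde H(\Lam)\|\le\widetilde\nu,\qquad|\yv^*\widetilde H(\Lam')\xv|\le\widetilde\nu.
\]
Indeed, take the left null vector if $\widetilde\nu=\|g\|$. Otherwise take a combination of the last two left singular vectors that is orthogonal to $\widetilde H(\Lam')\xv$. By Step 2, $\|U^*\yv\|\ge\eta_1/2$. Put $v=\mu^4U^*\yv/\|U^*\yv\|^2$. Subtract $v\yv^*\widetilde H(\Lam)$ from $W(\Lam)$ and $v\yv^*\widetilde H(\Lam')\xv\xv^*$ from $W(\Lam')$. After this change, $\xv$ and $\yv$ are null vectors at $\Lam$ and $\yv^*\widetilde H(\Lam')\xv=0$. So $\Lam$ is a multiple root on $V$, by \eqref{eq:jacobi}. The change has size $O(\mu^4\widetilde\nu/\eta_1)$, whence $\widetilde\nu\ge\eta_1u^{-O(1)}$.
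\end{proof}

\subsection{Conditioning along the homotopy}
Outside an event of probability $O(1/\mu)$, all of $U_i,W_i,L,R$ have norm at most $\mu$. Then $\|\widetilde H-H\|=O(\mu^{-2})$, so the final segment of the homotopy stays at distance at least $1/(2\mu)$ from $\Sigma$. So does the part of \eqref{eq:ours} with $1-t\le\mu^{-3}$. In particular, each $\det\widetilde H_i$ is square-free. For the remaining part, put $z=t/(1-t)\in[0,\mu^3]$ and
\[
F(z)\coloneqq(\widetilde H,\ L+zR+z^2G).
\]
This differs from \eqref{eq:ours} by a scaling of the linear equations, which changes $\kappa$ by a factor $\mu^{O(1)}$.

\begin{lemma}\label{lem:fixed}
There is $\eps_0=\mu^{-O(\omega)}$ such that for each complex $z$ with $|z|\le2\mu^3$, we have $\dist(F(z),\Sigma)\ge\eps_0$ with probability $1-O(1/\mu)$.
\end{lemma}

\begin{proof}
We discard events of probability $O(1/\mu)$. Write the linear equations as $N\Lambda=b$. The vector $b$ is independent of $N$ and $\widetilde H$, and its density is at most $1$.

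The linear maps $\CC^{k+1}\to\CC^k$ that annihilate a nonzero point of $\widetilde\cZ_i$ form the zero set of a resultant of degree $kn$. By Lemma~\ref{lem:poly}(b), $\|\nabla L_i\Lam\|\ge\mu^{-3}\|\Lam\|$ on $\widetilde\cZ_i$. For $|z|\le\mu^{-5}$ it follows that
\begin{equation}\label{eq:proper}
\|N\Lambda\|\ge\mu^{-8}\|\Lambda\|\qquad\text{on }\widetilde\cZ.
\end{equation}
For $|z|\ge\mu^{-5}$, \eqref{eq:proper} follows from the same argument applied to $\nabla R$ and the resultant of degree $k^2n^k$ belonging to $\widetilde\cZ$. So all solutions lie in a fixed ball $B$ of radius $\mu^{O(1)}$.

By the area formula, for any measurable $\mathcal A\subseteq\widetilde\cZ\cap B$ that does not depend on $b$,
\begin{equation}\label{eq:area}
\Pr\nolimits_b\,[\,b\in N\mathcal A\,]\le\int_{\mathcal A}\bigl|\det(N|_{T})\bigr|^2\,d\mathrm{vol},
\end{equation}
where $T$ is the tangent space. We also use Crofton's formula: the volume of a measurable subset of a hypersurface in $\mathbb P^k$ is a constant times the mean number of its points on a random line. In particular, $\widetilde\cZ_i$ has volume $O(n\varrho^{2k})$ in the ball of radius $\varrho$, and $\mathrm{vol}(\widetilde\cZ\cap B)\le\mu^{O(1)}$.

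Let $u\ge\mu$. On the set where $\tau\le1/u$, the integrand in \eqref{eq:area} is at most $\mu^{O(1)}/u^2$. Everywhere it is at most $\mu^{O(1)}$. The set where some $\|\Lam_i\|\le1/u$ has volume at most $\mu^{O(1)}/u$. By Crofton's formula, the set where some $\Lam_i/\|\Lam_i\|$ violates the bound of Lemma~\ref{lem:lines} has expected volume at most $\mu^{O(1)}/u$. Taking $u=\mu^{C}$, we conclude that no solution lies in any of these sets. Thus $\tau$ and all $\widetilde\nu_i$ are at least $\mu^{-O(\omega)}$ at every solution. Lemmas~\ref{lem:local}(a) and~\ref{lem:global}(a),(b), together with \eqref{eq:proper}, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Delta(z)=\dist(F(z),\Sigma)$ and $d=\deg\Phi=n^{O(1)}$, and let $z_-=\eps_0\mu^{-2}$. With probability $1-O(1/\mu)$ we have $\Delta(0)\ge\eps_0$, and therefore $\Delta\ge\eps_0/2$ on $[0,z_-]$.

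Give the annulus $z_-/2\le|z|\le2\mu^3$ the measure $|z|^{-2}\,d\mathrm{area}$, of total mass $O(n^2\log\mu)$. By Lemma~\ref{lem:fixed}, its subset $\mathcal B=\{\Delta<\eps_0\}$ has expected measure $O(n^2\mu^{-1}\log\mu)$.

The distributions of $L$ and $R$ are invariant under multiplication by unimodular scalars. Hence the distribution of the at most $2d$ roots of $\Phi(F(z))$ is invariant under rotations. With probability at least $0.99$, no root has argument within $1/(100d)$ of zero. In that case, for every $z_0>0$, there is no root within $z_0/(200d)$ of $z_0$. If moreover $\Delta(z_0)<\eps_0/(11d)$ for some $z_0\in[z_-,\mu^3]$, then Lemma~\ref{lem:poly}(c) shows that $\mathcal B$ has measure at least $cd^{-6}$. By Markov's inequality this has probability $O(d^6n^2\mu^{-1}\log\mu)$, which is below $0.01$ for $\mu\ge n^C$.

So with probability at least $0.9$ we have $\Delta\ge\eps_0/(11d)$ on all of $[0,\mu^3]$. Since $\|F(z)\|\le\mu^{O(1)}$ there, the theorem follows.
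\end{proof}

On the same event, Lemma~\ref{lem:global}(c) shows that all solutions along the homotopy are $\mu^{O(\omega)}$-regular. Hence $\mu^{O(\omega)}$ certified steps of degree $0$ and equal length track each path. For fixed $p$, the exponent in Theorem~\ref{thm:steps} is therefore optimal up to a constant factor.

\section{Conclusions}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. For fixed $k$, even $n$, and $\mu\ge n^C$, the best rank-$r$ homotopy raises the condition number to the power $\Theta(n^2/(r+1)^2)$ in the worst case. No choice of start lines or of linear deformation gives the fiber product homotopy a polynomial guarantee, either on conditioning or on the number of certified steps of fixed degree. Deforming a constant fraction of the bilinear equations gives both.

Our lower bound on the number of steps covers only $r=0$; for $r\ge1$ we have bounded only the condition number from below. Also, the matrices in our example are not Hermitian, and we do not know the worst case for definite Hermitian MEPs.

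\end{document}
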